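# ON SHORT PROOFS OF TOPOLOGICAL CERTIFICATES FOR LEARNING KINEMATIC AND MANIPULATION MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Allowing a small task error does not reduce the number of continuous rules needed to invert a kinematic fibration or to plan motions for it. We reprove this stability theorem of Anonymous (2026) at full strength, together with the two risk theorems that accompany it. Inverse selection and manipulation both ask for a lift in a family of maps closed under homotopy, so one lifting argument settles both counts. The same argument removes compactness from the risk and validation bounds. For circle inversion, we derive the exact Lipschitz–risk frontier without degree theory. A rotation symmetry forces the error map to be onto, and its law therefore dominates a multiple of the uniform law. One integral then gives the lower bound and its sharpness.

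## 1 INTRODUCTION

A learned inverse is rarely exact, so a topological obstruction matters for learning only if it survives approximation. Anonymous (2026), hereafter *the source*, shows that it does. We take its uniform-error stability theorem as its main result. We also treat its other two theorems, which convert the obstruction into bounds on average error. Theorems 2–4 below retain the source's numbering.

Continuous correction into a nearby fiber goes back to Hurewicz and Steenrod (1941). The passage from homotopy sections to exact sections is standard in the theory of sectional category (Schwarz, 1966). Farber (2003) introduced the corresponding count for motion planning, and Pavešić (2019) developed it for maps. Pavešić's Proposition 3.10 appends a lifted correction to a planned path, as the source does. Macías-Virgós et al. (2021, Theorem 6.5) read manipulation rules as homotopies, a viewpoint we adopt. Doeraene and El Haouari (2025) unify related invariants through lifting problems. Lau and Marin-Marquez (2026) obtain exact roots from approximate ones for polynomials without repeated roots.

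In representation learning, topology forces large errors in autoencoders (Batson et al., 2021; Kvalheim and Sontag, 2024) and rotation regressors (Xiang and Li, 2020). Xiang and Li's Theorem 5 pulls a predictor back along a covering and uses the resulting symmetry. Our circle proof begins with the same Borsuk–Ulam idea.

Our contribution is to shorten the proofs. For stability, we replace the source's two constructions by one argument about homotopy classes. This gain is modest: the source's proof is already short, and the mechanism remains classical homotopy lifting. For the circle frontier, we give a different proof, which needs neither degree nor a pointwise estimate near the largest error. No result of the source is assumed.

## 2 WHICH PROBLEM DO INVERSION AND MANIPULATION SHARE?

All maps are continuous, and $I=[0,1]$. Let $(W,d_W)$ be a metric space and let $p:E\to W$ be a *Hurewicz fibration*. This means that, for every space $U$ and map $f:U\to E$, each homotopy starting at $p\circ f$ is the image under $p$ of a homotopy starting at $f$. The source also assumes that $p$ is a smooth surjection of manifolds with path-connected base. We will not need these conditions.

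A number $\rho>0$ is a *path-interpolation radius* if there is a map

$$h:\{(u,v)\in W\times W:d_W(u,v)<\rho\}\times I\to W,\qquad h(u,v,0)=u,\quad h(u,v,1)=v.$$

Given a *target map* $\tau:U\to W$, the *residual* of $f:U\to E$ is

$$e_f(x)=d_W\big(p(f(x)),\tau(x)\big).$$

We call $f$ *exact* if $e_f\equiv0$.

An *inverse module* on an open set $U\subset W$ is any map $U\to E$, with the inclusion as target map. Let $B_\varepsilon(p)$ be the least number of open sets that cover $W$ and each carry a module of residual at most $\varepsilon$. The value is $\infty$ if no finite cover exists. By definition, $B_0(p)$ is the unreduced sectional category $\mathrm{secat}(p)$.

### 2.1 Manipulation rules as homotopies

A *manipulation rule* on an open set $U\subset E\times W$ assigns to each $(q,y)\in U$ a path starting at $q$, jointly continuously in $(q,y)$ and time. This is equivalent to continuity into $E^I$ with the compact-open topology (Hatcher, 2002, Proposition A.14). Its residual is that of its endpoint map, with target $\tau(q,y)=y$. Counting open covers of $E\times W$ as above defines $M_\varepsilon(p)$, and $M_0(p)=\mathrm{TC}(p)$ by definition.

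A rule is thus a homotopy from the projection $(q,y)\mapsto q$ to its endpoint map. Both counts concern the residuals of *admissible* maps $U\to E$, as specified in Table 1.

Table 1: The two problems, on an open subset $U$ of the input space $X$.

| Count | Input space $X$ | Target map $\tau$ | Admissible maps $U\to E$ |
|---|---|---|---|
| $B_\varepsilon$ | $W$ | $y\mapsto y$ | all maps |
| $M_\varepsilon$ | $E\times W$ | $(q,y)\mapsto y$ | maps homotopic to $(q,y)\mapsto q$ |

**Proposition 1 (Classical correction).** *If $\rho$ is a path-interpolation radius and $e_f<\rho$ at every point, then $f$ is homotopic to an exact map.*

*Proof.* The homotopy $(x,t)\mapsto h(p(f(x)),\tau(x),t)$ runs from $p\circ f$ to $\tau$. Lift it starting at $f$. The lifted homotopy ends at an exact map. □

## 3 TOPOLOGICAL CERTIFICATES FROM ONE LIFT

**Theorem 2 (Uniform-error stability).** *Let $p:E\to W$ be a Hurewicz fibration whose base has path-interpolation radius $\rho$. Then*

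$$B_\varepsilon(p)=\mathrm{secat}(p),\qquad M_\varepsilon(p)=\mathrm{TC}(p)\qquad(0\le\varepsilon<\rho).$$

*Proof.* In either row of Table 1, a map homotopic to an admissible map is admissible. By Proposition 1, an open set carrying an admissible map with residual everywhere below $\rho$ therefore carries an exact admissible map. Conversely, an exact map meets every tolerance. Tolerances $\varepsilon$ and $0$ thus allow the same open sets, and hence the same covers. □

### 3.1 Validation without compactness

The preceding proof used only the pointwise inequality $e_f<\rho$. It therefore supplies an input of large error directly, with no supremum to attain. Let $\mu$ be a Borel probability measure on $X$, and write $R_\mu(g)=\int_X e_g^2\,d\mu$. Assume now that $E$ is also a metric space, and give $E\times W$ the product metric. In both problems, $\tau$ is $1$-Lipschitz.

**Theorem 3 (Risk and validation).** *Let $X=W$ with $B_0(p)>1$, or let $X=E\times W$ with $M_0(p)>1$. Assume that $\mathrm{Lip}(p)\le L_p$ and that every ball in $X$ of radius $0<t\le t_0$ has mass at least $at^r$, where $a>0$. Let $g:X\to E$ be admissible and $K$-Lipschitz, and set $H=1+L_pK$ and $b=\min\{t_0,\rho/(2H)\}$. Then*

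$$\mu\{e_g\ge\rho/2\}\ge ab^r,\qquad R_\mu(g)\ge\frac{a\rho^2}{4}\,b^r. \tag{1}$$

*For fixed $g$ and $0<\delta<1$, a sample of $V\ge(ab^r)^{-1}\log(1/\delta)$ independent inputs from $\mu$ contains one of residual at least $\rho/2$ with probability at least $1-\delta$.*

*Proof.* If $e_g<\rho$ everywhere, Proposition 1 gives an exact admissible map on all of $X$, contrary to hypothesis. So $e_g(x_0)\ge\rho$ for some $x_0$. The remaining ball estimate is the source's. The triangle inequality gives $e_g(x)\ge\rho-H\,d(x,x_0)$, so $e_g\ge\rho/2$ on the ball of radius $b$ about $x_0$. This proves Eq. (1). The sample misses that ball with probability at most $\exp(-Vab^r)\le\delta$. □

For compact $X=W$, this is the source's Theorem 3. For compact $X=E\times W$, with ball-mass exponent $\dim E+\dim W$, it is the source's planning bound.

### 3.2 The circle frontier from the uniform law

Give $S^1\subset\mathbb C$ its angular distance and uniform probability measure $\mu$. Take $\arg$ in $(-\pi,\pi]$, and consider inverting $p_k(z)=z^k$ for an integer $k\ge2$. A predictor that ignores its input has uniformly distributed error, and hence risk

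$$\int_{S^1}|\arg z|^2\,d\mu=\frac1{2\pi}\int_{-\pi}^{\pi}s^2\,ds=\frac{\pi^2}{3}. \tag{2}$$

Every $K$-Lipschitz predictor incurs at least the fraction $1/(1+kK)$ of this risk.

**Theorem 4 (Exact frontier).** *Two local modules invert $p_k$ exactly, whereas $\max e_g=\pi$ for every map $g:S^1\to S^1$. If $K\ge1/k$, then*

$$\min_{\mathrm{Lip}(g)\le K}R_\mu(g)=\frac{\pi^2}{3(1+kK)}. \tag{3}$$

*Proof.* The two modules are $e^{i\theta}\mapsto e^{i\theta/k}$ for $\theta\in(-\pi,\pi)$ and for $\theta\in(0,2\pi)$. For a global $g$, define the error map $w(z)=z/g(z)^k$, so that $e_g=|\arg w|$.

*Every error occurs.* The map $v(z)=z/g(z^k)$ satisfies $v(\zeta z)=\zeta v(z)$ for $\zeta=e^{2\pi i/k}$. Its image is therefore compact, connected, and invariant under a nontrivial rotation. It cannot be a point or a proper arc, whose midpoint the rotation would fix. So $v$ is onto. Since $w(z^k)=v(z)^k$, the map $w$ is onto as well. In particular, $\max e_g=\pi$.

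*Lower bound.* If $\mathrm{Lip}(g)\le K$, then $w$ is $H$-Lipschitz with $H=1+kK$. Let $A\subset S^1$ be a Borel set, and cover $w^{-1}(A)$ by countably many arcs. Their images are arcs at most $H$ times as long, and they cover $A$ because $w$ is onto. Taking the infimum over such covers gives

$$\mu\big(w^{-1}(A)\big)\ge\mu(A)/H. \tag{4}$$

Thus the law of $w$ is at least $\mu/H$, and Eq. (2) gives $R_\mu(g)\ge\pi^2/(3H)$.

*Equality.* Set $g(e^{i\theta})=e^{i\phi(\theta)}$, where

$$\phi(\theta)=\max\{-K\theta,\ (\theta-2\pi)/k\},\qquad 0\le\theta\le2\pi.$$

The phase $\phi$ vanishes at both endpoints and has slopes $-K$ and $1/k\le K$. Hence $g$ is well defined and $K$-Lipschitz. Its error map has phase $\theta-k\phi(\theta)=\min\{H\theta,2\pi\}$. The error is therefore uniformly distributed on a set of inputs of mass $1/H$, and the residual is zero elsewhere. By Eq. (2), $R_\mu(g)=\pi^2/(3H)$. □

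This minimizer is the source's, up to rotations. The squared loss entered only through Eq. (2). For any Borel loss $\ell\ge0$ on $S^1$ with $\ell(1)=0$, the same proof shows that the minimum of $\int\ell\circ w\,d\mu$ is $H^{-1}\int\ell\,d\mu$. Squared chordal loss, for example, gives $2/(1+kK)$.

## 4 WHAT A SHORTER PROOF CANNOT OMIT

Table 2 compares the arguments. The proof of Theorem 2 uses the two hypotheses and the transitivity of homotopy. That standard fact takes the place of the source's explicit path concatenation.

Table 2: Steps in the two sets of proofs.

| Claim | Source | This paper |
|---|---|---|
| Stability of both counts | one correction for modules, another for rules | one correction within a homotopy class |
| A residual of at least $\rho$ | supremum bound, then compactness | contrapositive of Proposition 1 |
| Maximum residual $\pi$ | degree of circle maps | connectedness of the circle |
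| Frontier and sharpness | cone estimate, cone integral, seam integral | length comparison and Eq. (2) |

Proposition 1 interpolates once and lifts once. Neither hypothesis behind these steps can be dropped.

**Proposition 5 (Both hypotheses are needed).** *Both equalities of Theorem 2 can fail for a fibration when $\varepsilon=\rho$. Both can fail for every $\varepsilon>0$ if $p$ is only a surjection, even when $W=\mathbb R$.*

*Proof.* For the covering $p_k$, shortest arcs give $\rho=\pi$. No residual exceeds $\pi$, so $B_\pi=M_\pi=1$. Theorem 4 excludes a global section. It also excludes a global exact rule, whose endpoint map would give a section on fixing the start. Hence $B_0,M_0\ge2$.

For the second claim, we adapt an example of Pavešić (2019, Section 2). Let $c(t)=\min\{1,\max\{0,t\}\}$ and $p(q)=q-c(q)$ on $\mathbb R$, and put $g(y)=y+c(y/\varepsilon)$. The composite $p\circ g$ is nondecreasing and equals the identity outside $(0,\varepsilon)$, so $e_g\le\varepsilon$. Straight segments from $q$ to $g(y)$ form a global rule, and thus $B_\varepsilon=M_\varepsilon=1$. An exact section must equal $y$ for $y<0$ and $y+1$ for $y>0$, so none exists on a neighborhood of $0$. Fixing the start shows that no exact rule exists near $(q,0)$. Hence $B_0=M_0=\infty$. □

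## 5 CONCLUSION

The certificates rest on two observations. An approximate lift is homotopic to an exact one, and admissibility for inversion or manipulation depends only on the homotopy class. This yields both stability equalities and the validation bounds, including on noncompact workspaces. On the circle, symmetry makes the error map onto. The optimal risk is then the risk of a constant prediction divided by $1+kK$.

## REPRODUCIBILITY STATEMENT

All proofs appear in the main text. None relies on numerical computation.

## AI USE STATEMENT

An AI system produced the arguments and the text. The proofs have not been checked in a proof assistant.
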